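\documentclass[aps,twocolumn,floatfix,showpacs]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\LL}{\mathcal{L}}
\begin{document}

\title{Elementary proof of the instability of Thouless-Anderson-Palmer
states that violate Plefka's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study Jani\v{s}'s real-replica extension of the Thouless-Anderson-Palmer
(TAP) free energy, which is to be maximized over overlap susceptibilities
and their multiplicities. For any finite system and any magnetizations
violating Plefka's condition, we prove that the response to an infinitesimal
interaction between replicas stays finite. The one-level free energy is then
maximal at a positive overlap susceptibility and a multiplicity strictly
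between zero and one, with an explicit extensive gain. The proof uses a
Gaussian integration by parts, the Cauchy-Schwarz inequality, and a Hermite
expansion. At the instability line we recover Jani\v{s}'s limiting
multiplicity and correct the amplitude of the susceptibility. If the TAP
Hessian is invertible there and the limiting multiplicity is below one, we
construct, at fixed volume, the branch that solves all stationarity
equations. With $K$ hierarchical levels and fixed temperature, the
generalized Plefka condition holds at every maximizer up to an error
$O(K^{-1/6})$, uniformly in the volume and the magnetizations.
\end{abstract}
\pacs{64.60.Cn,75.50.Lk}
\maketitle

\section{Introduction}\label{sec:intro}

The averaged free energy of the Sherrington-Kirkpatrick (SK)
model~\cite{SK} is given by Parisi's formula~\cite{Parisi,Talagrand}. For a
single sample one has the construction of Thouless, Anderson, and Palmer
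(TAP)~\cite{TAP}, whose only order parameters are the local magnetizations
$M_i$. Its derivation requires
\begin{equation}\label{eq:plefka}
\ell\equiv\frac{\beta^2J^2}{N}\sum_i(1-M_i^2)^2\le 1 ,
\end{equation}
a condition due to Bray and Moore~\cite{BM} and to Plefka~\cite{Plefka}.
Equality is the single-sample form of the de Almeida-Thouless (AT)
line~\cite{AT}.

Jani\v{s}~\cite{Janis} argued that the TAP description is incomplete when
$\ell>1$. Building on Refs.~\cite{Janis03,JZ}, he coupled real replicas of
the spins and obtained a free energy with two further parameters, an overlap
susceptibility $\chi$ and a multiplicity $\nu$. His central result is that a
violation of Eq.~\eqref{eq:plefka} makes the TAP state $\chi=0$ unstable
toward a solution with $\chi>0$ and $0<\nu<1$, and he determined $\nu$ on
the AT line. His demonstration is a formal expansion near that line in weak
fields. It uses computer algebra, the linear response of all internal
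fields, and a diagrammatic evaluation of sums with the nonlocal
susceptibility.

Two rigorous results are close to it. Toninelli~\cite{Toninelli} showed, by
perturbing Guerra's one-step bound~\cite{Guerra}, that the averaged
replica-symmetric solution fails below the AT line. Chen, Panchenko, and
Subag~\cite{CPS} expressed the exact correction to the naive mean-field
energy as a Parisi-type variational problem. In their Sec.~3.5 they show
that it can reduce to the TAP correction only if Eq.~\eqref{eq:plefka}
holds. Both arguments examine a second derivative at the symmetric point.
They detect the instability but do not locate the one-level solution that
replaces the unstable one.

Our aim is a short proof of the instability together with the properties of
the new solution. We first eliminate the internal fields by a Legendre
transform, as in Ref.~\cite{CPS}. The couplings then drop out, and what
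remains is the variance of one spin's magnetization in a tilted Gaussian
field. Linear regression on that field bounds the variance from below, which
proves the instability at any distance from the AT line without an
expansion. The residual of the same regression gives the critical behavior.
The tools are classical Gaussian variance
bounds~\cite{Chernoff,Cacoullos,HK}. We use neither Parisi's formula nor
stochastic calculus.

Section~\ref{sec:tap} fixes the notation. Section~\ref{sec:replicas} defines
the replicated free energies and states the results. The instability theorem
is proved in Sec.~\ref{sec:one}. Section~\ref{sec:many}, which is not needed
for that proof, shows how further levels restore stability. A smoothness
check is left to the Appendix.

\section{TAP free energy and its stability parameter}\label{sec:tap}

We consider $N$ Ising spins in a field $h$ at inverse temperature $\beta>0$,
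with symmetric couplings $J_{ij}$ and $J_{ii}=0$. In the SK model the
$J_{ij}$, $i<j$, are independent centered Gaussians of variance $J^2/N$.
Except where we discuss self-averaging, they may be arbitrary numbers and
$J>0$ is a parameter.

Magnetizations always lie in $(-1,1)^N$. We write
$\av{X}=N^{-1}\sum_iX_i$ for lattice averages and put
\begin{gather*}
b=\beta^2J^2,\qquad u_i=1-M_i^2,\qquad Q=\av{M^2},\\
B=\av{M^2u^2},\qquad C=\av{u^3},
\end{gather*}
so that $\ell=b\av{u^2}$. The couplings enter only through
\[
U=-\frac12\sum_{i,j}J_{ij}M_iM_j-\frac\beta4\sum_{i,j}J_{ij}^2u_iu_j .
\]
With internal fields $\eta_i$, the abbreviation $x_i=\beta(h+\eta_i)$, and
$f_0(x)=\ln2\cosh x$, the TAP free energy is
\begin{equation}\label{eq:FTAP}
\beta F_{TAP}(M)=\beta U+\max_\eta\sum_i[\beta M_i\eta_i-f_0(x_i)] .
\end{equation}
A TAP solution is a stationary point of $F_{TAP}(M)$. Its local
susceptibilities are $f_0''(x_i)=u_i$, so Eq.~\eqref{eq:plefka} is a bound on
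their mean square.

\section{Real replicas and the hierarchical free energy}\label{sec:replicas}

Take $\nu$ replicas with common magnetizations and a common overlap
susceptibility $\chi$, and couple each pair by an energy
$-\mu\sum_iS_i^aS_i^{a'}$ with $\mu\ge0$. The construction of
Ref.~\cite{Janis} leads at each site to the trace
\[
\operatorname{Tr}e^{t\sum_{a<a'}S^aS^{a'}+x\sum_aS^a}
=e^{-\nu t/2}\,\E\,e^{\nu f_0(x+\sqrt t\lambda)} .
\]
Here $t=b\chi+\beta\mu$, and $\E$ averages over a standard Gaussian
$\lambda$. The right side makes sense for real $\nu$. We define
\begin{equation}\label{eq:L}
(\LL_{t,\nu}f)(x)=\frac1\nu\ln\E\,e^{\nu f(x+\sqrt t\lambda)} ,
\end{equation}
read as $\E f(x+\sqrt t\lambda)$ at $\nu=0$, and set
\[
\phi(x,t,\nu)=(\LL_{t,\nu}f_0)(x),\qquad p(t)=\frac{Qt}{2}+\frac{t^2}{4b}.
\]
The one-level free energy is
\begin{multline}\label{eq:F1}
\beta F_1=\beta U+\sum_i[\beta M_i\eta_i-\phi(x_i,t,\nu)]\\
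+N\Big[\frac t2-(1-\nu)\,p(b\chi)\Big].
\end{multline}
At $\mu=0$ this is the functional of Ref.~\cite{Janis}. Unless stated
otherwise we take $\mu=0$.

For $K$ levels let $t_l=b\chi_l$, with
\begin{equation}\label{eq:domain}
\begin{gathered}
b\ge t_1\ge\dots\ge t_K\ge t_{K+1}=0,\\
1=\nu_0\ge\nu_1\ge\dots\ge\nu_K\ge0,
\end{gathered}
\end{equation}
and let $f_l=\LL_{t_l-t_{l+1},\nu_l}f_{l-1}$. The hierarchical free energy of
Ref.~\cite{Janis} is
\begin{multline}\label{eq:FK}
\beta F_K=\beta U+\sum_i[\beta M_i\eta_i-f_K(x_i)]\\
+N\Big[\frac{t_1}2-\sum_{l=1}^K(\nu_{l-1}-\nu_l)\,p(t_l)\Big].
\end{multline}
We take Eqs.~\eqref{eq:F1} and~\eqref{eq:FK} as definitions and use no result
about them. As in Ref.~\cite{Janis}, the physical branch has multiplicities
at most one and \emph{maximizes} the free energy over the susceptibilities
and multiplicities.

Reference~\cite{Janis} presents its results in running text. The instability
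result takes the following precise form.

\medskip
\noindent\textbf{Theorem 1.} \emph{Let $N$, $J_{ij}$, $\beta$, $h$ be
arbitrary. In (i)--(iii), $M$ is also arbitrary.}

\emph{(i) Let $0\le\nu<1$ and $\mu\ge0$. Every stationary point of $F_1$ in
$\eta$ and $\chi$ with $b\chi+\beta\mu>0$ satisfies}
\begin{equation}\label{eq:response}
b\chi+\beta\mu\ge(\ell-1)/2 .
\end{equation}
\emph{Such points exist for every $\mu>0$. Hence, if $\ell>1$, the response
$\chi$ does not vanish as $\mu\to0$.}

\emph{(ii) If $\ell>1$, then $F_1$ attains its maximum over
$\eta\in\mathbb R^N$, $\chi\ge0$, $0\le\nu\le1$. Every maximizer has $\chi>0$
and $0<\nu<1$, is stationary in $\eta,\chi,\nu$, and satisfies}
\begin{equation}\label{eq:gain}
\frac\beta N\,[F_1-F_{TAP}(M)]\ge\frac{(\ell-1)^3}{48\,b\,\ell}.
\end{equation}

\emph{(iii) There is an absolute constant $t_0>0$ such that every stationary
point in $\eta,\chi,\nu$ with $0<t=b\chi\le t_0$ and $0\le\nu<1$ obeys}
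\begin{equation}\label{eq:uniform}
\nu C=2B+O(t),\qquad\frac{\ell-1}b=2(C-2B)t+O(t^2).
\end{equation}
\emph{The implied constants are absolute.}

\emph{(iv) Fix $N$ and the couplings. Suppose that at $(\beta_c,h_c)$ a TAP
solution $m^c$ has $\ell=1$, an invertible Hessian of $F_{TAP}$, and
$\nu_*\equiv2B/C<1$. For $(\beta,h)$ near $(\beta_c,h_c)$, let $m$ be the TAP
solution that continues $m^c$, and evaluate $\ell,B,C$ at $m$. Then $F_1$ has
a stationary point in all of $M,\eta,\chi,\nu$, with $\chi>0$ and
$(M,\chi,\nu)$ near $(m^c,0,\nu_*)$, if and only if $\ell>1$. This point is
unique, has $0<\nu<1$, and satisfies}
\begin{subequations}\label{eq:branch}
\begin{align}
\nu&=\frac{2\av{m^2(1-m^2)^2}}{\av{(1-m^2)^3}}+O(\ell-1),\label{eq:nu}\\
\chi&=\frac{\ell-1}{2b^2(C-2B)}+O\big((\ell-1)^2\big),\label{eq:chi}\\
M&=m+O\big((\ell-1)^2\big).\label{eq:M}
\end{align}
\end{subequations}
\emph{Here the neighborhoods and constants may depend on $N$, the couplings,
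and the critical point.}
\medskip

Equation~\eqref{eq:nu} is Jani\v{s}'s formula. The hypotheses of (iv) have
counterparts in his expansion, which uses the inverse TAP Hessian and
requires $\nu<1$.

In the $K$-level theory the local susceptibilities are $f_K''(x_i)$, and
Eq.~\eqref{eq:plefka} is replaced by
$\ell_K\equiv b\av{f_K''(x_i)^2}\le1$. The second result says that the
hierarchy restores this condition in the limit of many levels.

\medskip
\noindent\textbf{Theorem 2.} \emph{For all $N$, $M$, and $K\ge1$, every
maximizer of $F_K$ over $\eta$ and the parameters~\eqref{eq:domain}
satisfies}
\begin{equation}\label{eq:marginal}
\ell_K\le1+9\,(b^7/K)^{1/6}.
\end{equation}
\emph{Adding any number of levels raises the maximum of $\beta F_K/N$ by at
most $3b/(4K)$. For the Gaussian SK couplings, the variance of
$N^{-1}\inf_M\max F_K$ is at most $J^2(N+b)/N^2$.}

\section{Instability in the one-level theory}\label{sec:one}

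\subsection{Stationarity equations}\label{sec:stat}

Consider one site, with $0\le\nu\le1$. Let $T=\tanh(x+\sqrt t\lambda)$, and
let $\E_\rho$ be the Gaussian average reweighted by the normalized density
$\rho\propto\cosh^\nu(x+\sqrt t\lambda)$. Put
\[
m=\E_\rho T,\qquad u=1-m^2,\qquad V=\Var_\rho T .
\]
Primes on $\phi$ denote $x$ derivatives. Differentiating Eq.~\eqref{eq:L}
gives $\phi'=m$ and
\begin{equation}\label{eq:c}
c\equiv\phi''=\E_\rho(1-T^2)+\nu V=u-(1-\nu)V .
\end{equation}
In particular $0<c\le u$. Since $e^{\nu\phi}$ solves the heat equation
($\phi$ itself does at $\nu=0$), we also have
$\partial_t\phi=(c+\nu m^2)/2$.

The derivative $\phi'$ increases strictly from $-1$ to $1$. Thus $F_1$ has
exactly one stationary point in $\eta$. It is the maximum, and it is given by
$\phi'(x_i,t,\nu)=M_i$. From now on $x$, $c$, and $V$ are functions of
$(m,t,\nu)$ through $\phi'=m$, with $m=M_i$ at site $i$.

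Let $\phi^*(m,t,\nu)=\max_x[mx-\phi]$. Eliminating $\eta$ gives
\begin{equation}\label{eq:split}
\beta F_1=\beta F_{TAP}(M)+NG ,
\end{equation}
where
\begin{multline*}
G=\av{\phi^*(M_i,t,\nu)-\phi^*(M_i,0,\nu)}\\
+\frac t2-(1-\nu)\,p(b\chi).
\end{multline*}
The function $G$ contains neither $J_{ij}$ nor $h$. At fixed $m$ we have
$\partial_t\phi^*=-\partial_t\phi$, and $p'(b\chi)=(Q+\chi)/2$. Hence, at any
fixed $\mu\ge0$, Eq.~\eqref{eq:c} yields
\begin{equation}\label{eq:Gt}
\partial_tG=\frac{1-\nu}2\,\big(\av V-\chi\big).
\end{equation}
At $\mu=0$ we likewise have $\partial_\nu G=p(t)-\av{\partial_\nu\phi}$,
which we write as
\begin{equation}\label{eq:Gnu}
\begin{gathered}
\partial_\nu G=W-\frac t4\big(\av V-\chi\big),\\
W=\Big\langle\frac{tM^2}2+\frac{tV}4-\partial_\nu\phi\Big\rangle .
\end{gathered}
\end{equation}
For $\nu<1$, the stationarity equations in $\chi$ and $\nu$ are therefore
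$\chi=\av V$ and $W=0$.

\subsection{Variance inequality and instability}\label{sec:ineq}

Gaussian integration by parts gives, for smooth $g(\lambda)$ of moderate
growth,
\[
\Cov_\rho(\lambda,g)=\E_\rho\frac{dg}{d\lambda}+\nu\sqrt t\,\Cov_\rho(T,g).
\]
Choosing $g=T$ and then $g=\lambda$, we find
\[
\Cov_\rho(\lambda,T)=\sqrt t\,c,\qquad\Var_\rho\lambda=1+\nu tc .
\]
Consequently
\begin{equation}\label{eq:key}
V=\frac{tc^2}{1+\nu tc}+R,\qquad R\ge0,
\end{equation}
where $R=\Var_\rho T-\Cov_\rho(\lambda,T)^2/\Var_\rho\lambda$ is the residual
variance in the linear regression of $T$ on $\lambda$. Its sign is the
Cauchy-Schwarz inequality.

By Eq.~\eqref{eq:c}, $c\le u$ and $c^2\ge u^2-2(1-\nu)uV$. Inserting both in
Eq.~\eqref{eq:key} gives $V(1+\nu tu)\ge tu^2-2(1-\nu)tuV$, that is,
\begin{equation}\label{eq:V}
V\ge\frac{tu^2}{1+(2-\nu)tu}\ge\frac{tu^2}{1+2t}.
\end{equation}
At $\nu=1$ the first inequality is the familiar bound on a mean-square error
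by that of the best linear estimator~\cite{GWSV}. Averaging over sites, we
obtain
\begin{equation}\label{eq:Vav}
b\av V\ge\frac{\ell\,t}{1+2t}.
\end{equation}

\emph{Proof of (i).} At a stationary point
$t\ge b\chi=b\av V\ge\ell t/(1+2t)$. Dividing by $t>0$ gives
Eq.~\eqref{eq:response}. For $\mu>0$ we have $0<\av V<1$, so $\av V-\chi$
changes sign between $\chi=0$ and $\chi=1$, and a stationary point exists.

\emph{Proof of (ii).} We have $G=0$ at $t=0$. For $0\le t\le(\ell-1)/2$,
Eqs.~\eqref{eq:Gt} and~\eqref{eq:Vav} give
\[
\partial_tG\ge(1-\nu)\,\frac{t(\ell-1-2t)}{2b\ell}.
\]
Thus $\chi=0$ is unstable for every $\nu<1$. Integrating over this interval
at $\nu=0$ gives the value $(\ell-1)^3/(48b\ell)$, so $\sup G$ is at least
this large.

Since $V<1$, the function $G$ is nonincreasing in $t$ for $t\ge b$. The
supremum is therefore attained, which proves Eq.~\eqref{eq:gain}. By
Eq.~\eqref{eq:Gt}, $G$ also vanishes at $\nu=1$. Every maximizer hence has
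$t>0$, $\nu<1$, and $\chi=\av V$.

It remains to exclude $\nu=0$. There $\rho=1$ and
$\partial_\nu\phi=\frac12\Var g$, where
$g(\lambda)=f_0(x+\sqrt t\lambda)$. Expand $g=\sum_ka_kH_k$ in orthonormal
Hermite polynomials, for which $H_k'=\sqrt k\,H_{k-1}$. Since
$dg/d\lambda=\sqrt t\,T$,
\[
tm^2=a_1^2,\qquad tV=\sum_{k\ge2}ka_k^2,\qquad\Var g=\sum_{k\ge1}a_k^2 .
\]
For $t>0$ the function $g$ is not a quadratic polynomial, so
\begin{equation}\label{eq:W0}
W\big|_{\nu=0}=\frac14\Big\langle\sum_{k\ge3}(k-2)a_k^2\Big\rangle>0 .
\end{equation}
A maximizer with $\nu=0$ would have $\partial_\nu G=W>0$ by
Eq.~\eqref{eq:Gnu}, which is impossible. Every maximizer is thus interior,
and therefore stationary.

\subsection{Solution near the critical point}\label{sec:crit}

\emph{Proof of (iii).} The Appendix shows that $V$ is smooth on a compact box
$|m|\le1$, $0\le t\le t_0$, $0\le\nu\le1$. Its Taylor remainders in $t$ are
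therefore uniform and may be differentiated in $m$ and $\nu$. The
coefficients can be read off from Eq.~\eqref{eq:key}.

Fix $|m|<1$ and let $t\to0$. Then $z=\tanh x$ tends to $m$, and $\rho\to1$
with $\rho\le e^{\sqrt t|\lambda|}$. Moreover,
\[
T=z+(1-z^2)\big(\sqrt t\lambda-zt\lambda^2\big)+O(t^{3/2}|\lambda|^3).
\]
The part affine in $\lambda$ does not affect $R$. Under $\E$, the variable
$\lambda^2$ has variance two and is uncorrelated with $\lambda$. By dominated
convergence, $R=2m^2u^2t^2+o(t^2)$.

Equations~\eqref{eq:key} and~\eqref{eq:c} now give $V=u^2t+O(t^2)$, then
$c=u-(1-\nu)u^2t+O(t^2)$, and finally
\[
V=u^2t-\big[(2-\nu)u^3-2m^2u^2\big]t^2+O(t^3).
\]
Put $\varepsilon=(\ell-1)/b$ and $D=(2-\nu)C-2B$. Averaging over sites and
integrating Eq.~\eqref{eq:Gt}, we obtain
\begin{align}
\av V-\chi&=\varepsilon t-Dt^2+O(t^3),\nonumber\\
G&=(1-\nu)\Big[\frac{\varepsilon t^2}4-\frac{Dt^3}6+O(t^4)\Big].
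\label{eq:landau}
\end{align}
Since $\partial_\nu D=-C$, Eq.~\eqref{eq:Gnu} gives
\[
\frac{12W}{t^3}=2(1-\nu)C-D+O(t)=2B-\nu C+O(t).
\]
For $t>0$ and $\nu<1$, the two stationarity equations thus read
\begin{subequations}\label{eq:system}
\begin{align}
\varepsilon-Dt+t^2r_1&=0,\label{eq:s1}\\
2B-\nu C+tr_2&=0.\label{eq:s2}
\end{align}
Here $r_1$ and $r_2$ are lattice averages of fixed smooth functions of
$(M_i,t,\nu)$. The second equation implies $D=2(C-2B)+O(t)$, and
Eq.~\eqref{eq:uniform} follows.

\emph{Proof of (iv).} Equation~\eqref{eq:landau} has no term linear in $t$.
By Eq.~\eqref{eq:split}, stationarity in $M$ therefore has the form
\begin{equation}\label{eq:s3}
\beta\nabla F_{TAP}(M)+t^2r_3=0
\end{equation}
\end{subequations}
with a smooth vector $r_3$. Extend $r_1,r_2,r_3$ smoothly past $t=0$ and
$\nu=0$. At $(\beta_c,h_c)$ the point $(M,t,\nu)=(m^c,0,\nu_*)$ solves
Eqs.~\eqref{eq:s3}, \eqref{eq:s1}, \eqref{eq:s2}. Taken in this order, they
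have a block triangular Jacobian there, with diagonal blocks
\[
\beta\nabla^2F_{TAP},\qquad-2C(1-\nu_*),\qquad-C .
\]
All three are invertible. The implicit function theorem gives a unique nearby
solution for all nearby $(\beta,h)$.

Equation~\eqref{eq:s3} implies $M=m+O(t^2)$. Then Eq.~\eqref{eq:s1} becomes
$\varepsilon(m)=t\,[D+O(t)]$ with $D$ bounded below by a positive constant.
Hence $t$ has the sign and the order of $\ell(m)-1$. This proves the
existence criterion and, with Eq.~\eqref{eq:s2}, the
expansions~\eqref{eq:branch}.

By continuity $\nu<1$, and also $\nu>0$ if $\nu_*>0$. If $\nu_*=0$, the left
side of Eq.~\eqref{eq:s2} decreases in $\nu$ near the critical point. For
$t>0$ it is positive at $\nu=0$ by Eq.~\eqref{eq:W0}, so its zero again lies
at $\nu>0$. This completes the proof of Theorem~1.

\medskip
Two points differ from Ref.~\cite{Janis}. First, the amplitude in
Eq.~\eqref{eq:chi} is not the one found there. In that calculation
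$dQ/d\chi$ is evaluated at fixed internal fields, which produces a
first-order shift of the magnetizations. By Eq.~\eqref{eq:M} the true
first-order shift is zero. The shift cancels from the formula for $\nu$,
which is why Eq.~\eqref{eq:nu} agrees.

Second, the converse of the instability holds only locally. For $\ell<1$,
Eq.~\eqref{eq:landau} gives $G\le0$ at small $t$. But suppose $\ell=1$ and
$2B>C$, as happens when all $M_i^2$ are equal and exceed $1/3$. Then $G>0$
for some $\nu$ close to one and small $t$, and this persists for $\ell$
slightly below one. Brennecke and Schertzer~\cite{BS} proved such an
insufficiency of Eq.~\eqref{eq:plefka} in a closely related model.

\section{Stability with many hierarchical levels}\label{sec:many}

We now prove Theorem~2. It is a finite-$K$ version of the stability
inequality known for Parisi measures~\cite{AC}. The derivative formula and
the discretization below are standard devices of the Parisi
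theory~\cite{Guerra,Talagrand}.

The relations of Sec.~\ref{sec:stat} extend to $f=\LL_{t,\nu}g$ if we take
$T=g'(x+\sqrt t\lambda)$ and $\rho\propto e^{\nu g}$:
\begin{equation}\label{eq:general}
\begin{gathered}
f'=\E_\rho T,\qquad f''=\E_\rho g''+\nu V,\\
\partial_tf=\tfrac12(f''+\nu f'^2)=\tfrac12\E_\rho(g''+\nu g'^2).
\end{gathered}
\end{equation}
By induction $0<f_l''\le1-f_l'^2$, and $f_l'$ increases from $-1$ to $1$. The
derivation of Eq.~\eqref{eq:key} is unchanged, with $c=f''$.

Eliminating $\eta$ as before gives $\beta F_K=\beta F_{TAP}+NG_K$, with
\begin{multline}\label{eq:GK}
G_K=\av{f_K^*(M_i)-f_0^*(M_i)}+\frac{t_1}2\\
-\sum_{l=1}^K(1-\nu_l)\,[p(t_l)-p(t_{l+1})].
\end{multline}
Let $\gamma_K(M)$ be the maximum of $G_K$ on the compact
set~\eqref{eq:domain}. Call a level redundant if $t_l=t_{l+1}$ or
$\nu_l=\nu_{l-1}$. Such a level can be dropped or merged with its neighbor
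without changing $G_K$ or $f_K''$. This follows from
$\LL_{t,\nu}\LL_{s,\nu}=\LL_{t+s,\nu}$ and $\LL_{t,1}f_0=f_0+t/2$. In
particular, $\gamma_K$ is nondecreasing in $K$.

\emph{Further levels gain little.} Given any hierarchy, round each $\nu_l$
down to a multiple of $1/K$. At most $K$ nonredundant levels remain. Since
$\LL_{t,\nu}f$ is nondecreasing in $\nu$ and in $f$, the first term of
Eq.~\eqref{eq:GK} does not decrease. The last term drops by at most $p(b)/K$.
Hence, for every $K'$,
\begin{equation}\label{eq:round}
\gamma_{K'}\le\gamma_K+\frac{3b}{4K}.
\end{equation}

\emph{An unstable maximizer would gain from one more level.} Take a maximizer
with $\delta=\ell_K-1>0$. Note that $\ell_K\le b$, so $b>1$. Remove the
redundant levels, leaving $k$ of them. We have $k\ge1$, since otherwise
$\gamma_K=0$ and $\ell=\ell_K>1$, contrary to Theorem~1(ii).

For $k\ge2$, increasing $t_k$ transfers variance from level $k-1$ to level
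$k$. Equation~\eqref{eq:general} then gives
\begin{equation}\label{eq:transfer}
\partial_{t_k}f_k=-\tfrac12(\nu_{k-1}-\nu_k)\,\E_\rho f_{k-1}'^2 .
\end{equation}
With $V=\Var_\rho f_{k-1}'$, it follows that
\begin{equation}\label{eq:Gtk}
\partial_{t_k}G_k=\tfrac12(\nu_{k-1}-\nu_k)\big(\av V-t_k/b\big).
\end{equation}
For $k=1$ this is Eq.~\eqref{eq:Gt}. At the maximizer $\av V\le t_k/b$,
because either $t_k$ can be increased or $t_k=b$. Equation~\eqref{eq:key} and
$c\le1$ then give $\ell_K\le1+\nu_kt_k$. Therefore
\[
t_k\ge\delta,\qquad\nu_k\ge\delta/b .
\]

Now add a level with $\nu_{k+1}=0$ and $t_{k+1}=s\in[0,t_k]$. The new local
function is
\[
\psi(x,s)=\E\,g(x+\sqrt s\lambda),\qquad g=\LL_{t_k-s,\nu_k}f_{k-1}.
\]
Define $x(s)$ by $\psi'=M_i$, and let $c(s)=\psi''(x(s),s)$.
Equation~\eqref{eq:transfer} gives $\partial_s\psi=-\frac12\nu_k\E g'^2$, so
\[
\dot x=\nu_k\frac{\E\,g'g''}{\E\,g''},\qquad
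\dot c=-\nu_k\E\,(g'g'')'+\dot x\,\E\,g''' .
\]
We have $|\dot x|\le1$, $|g'g''|\le1$, and $|g''|\le1$. Integration by parts
bounds $|\E H'(x+\sqrt s\lambda)|$ by $1/\sqrt s$ whenever $|H|\le1$. Hence
$|\dot c|\le2/\sqrt s$. As $0<c\le1$, this gives
$c(s)^2\ge c(0)^2-8\sqrt s$.

Applying Eqs.~\eqref{eq:Gtk} and~\eqref{eq:key} to the new level, we find
\begin{align*}
\partial_sG_{k+1}&\ge\frac{\nu_ks}{2b}\big(b\av{c(s)^2}-1\big)\\
&\ge\frac{\nu_ks}{2b}\big(\delta-8b\sqrt s\big).
\end{align*}
We integrate up to $s=(\delta/16b)^2\le\delta\le t_k$. On this interval the
last bracket is at least $\delta/2$, so
\[
\gamma_{K+1}-\gamma_K\ge2^{-19}(\delta/b)^6 .
\]
Comparison with Eq.~\eqref{eq:round} proves Eq.~\eqref{eq:marginal}.

\emph{Self-averaging.} The function $\gamma_K(M)$ does not involve the
couplings, and $|\partial F_{TAP}/\partial J_{ij}|\le1+\beta|J_{ij}|$ for
every $M$. The same bound holds almost everywhere for
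$\inf_M[F_{TAP}+N\gamma_K/\beta]$. The Gaussian Poincar\'e inequality bounds
the variance of a function of independent Gaussians by the sum of its
mean-square partial derivatives, each weighted by the variance of its
variable. Here that sum is at most
\[
\frac{J^2}N\cdot\frac{N^2}2\cdot2\Big(1+\frac bN\Big)=J^2(N+b).
\]
Division by $N^2$ completes the proof of Theorem~2.

\section{Summary and conclusions}\label{sec:concl}

At fixed magnetizations the instability of the TAP free energy is a
single-site problem, governed by the regression identity~\eqref{eq:key}.
Dropping the residual shows that for $\ell>1$ the replicas remain coupled
after their interaction is switched off, and that the free energy changes by
an extensive amount. A Hermite expansion keeps the optimal multiplicity away
from zero. The leading term of the residual gives its value on the AT line.
Because the magnetizations move only at second order in $\chi$, no sum over
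the nonlocal susceptibility is needed.

The gain also has a meaning in the theory of Ref.~\cite{CPS}. Take there the
covariance $\xi(s)=bs^2/2$ and the measure
$\nu\delta_Q+(1-\nu)\delta_{Q+\chi}$. This is admissible at our maximizer,
since $\chi=\av V\le1-Q$. The solution of the Parisi equation at $Q$ is then
$\phi+b(1-Q-\chi)/2$, and their functional equals the classical TAP
correction minus $G$. Equation~\eqref{eq:gain} is therefore a quantitative
form, for the SK model, of their theorem that Plefka's condition is
necessary.

Our statements concern the functionals~\eqref{eq:F1} and~\eqref{eq:FK}. We
have not reproved the identification of their disorder average with Parisi's
solution, which Ref.~\cite{Janis} takes from earlier work. Parts (i)--(iii)
of Theorem~1 and Theorem~2 are uniform in the volume, whereas the branch in
part (iv) is constructed at fixed $N$.

\appendix

\section{Smoothness of the local variance}

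Put $z=\tanh x$, $y=\sqrt t\lambda$, and $w=\cosh y+z\sinh y$. The addition
formulas give
\[
\rho=\frac{w^\nu}{\E\,w^\nu},\qquad T=\frac{z\cosh y+\sinh y}{w}.
\]
For $|z|\le1$ we have $e^{-|y|}\le w\le e^{|y|}$. For $|z|<1$, Jensen's
inequality and the convexity of $\ln\cosh$ give $\E\,w^\nu\ge1$. Hence
$\rho\le e^{|y|}$.

All derivatives of $w^\nu$ and $T$ in $(z,y,\nu)$ grow at most exponentially
in $|y|$. For such functions
$\partial_t\E H(\sqrt t\lambda)=\frac12\E H''(\sqrt t\lambda)$, including at
$t=0$. Thus $m$ and $V$ are smooth functions of $(z,t,\nu)$ for $|z|\le1$,
$t\ge0$, $0\le\nu\le1$.

At $t=0$ we have $m=z$. By compactness there is an absolute $t_0>0$ such that
$\partial m/\partial z\ge1/2$ for $t\le t_0$. Since $z=\pm1$ gives $m=\pm1$,
the inverse $z(m,t,\nu)$ exists and is smooth on
$[-1,1]\times[0,t_0]\times[0,1]$. The same is therefore true of
$V(m,t,\nu)$.

\end{document}
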